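\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathbb C}

\begin{document}
\title{On Ritz Vectors in the Exact Shift-Invert Residual Arnoldi Method
and the Jacobi--Davidson Method with a Fixed Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact inner solves and no breakdown, the Shift-Invert Residual Arnoldi
(SIRA) method, the Jacobi--Davidson (JD) method with a fixed target $\sigma$
and the Shift-Invert Arnoldi (SIA) method build the same subspaces. The first
two take Ritz pairs of $A$ rather than of $(A-\sigma I)^{-1}$. We determine
what this costs, in exact arithmetic, when $A$ is normal and the eigenvalue
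nearest to $\sigma$ is unique and simple. Up to factors depending only on the
conditioning of the eigenvector, the error of the best SIRA Ritz vector is the
subspace error divided by the cosine between two GMRES residuals, capped at
one. This yields a dichotomy for normal matrices whose unwanted eigenvalues lie
in a given compact set. If the set does not separate $\sigma$ from infinity,
SIRA has a quasi-optimal Ritz vector at least once in every window of a fixed
number of steps. If it does, there are such matrices and starting vectors for
which the best Ritz vector stagnates for arbitrarily many steps while SIA
converges geometrically. The upper bounds extend to non-normal matrices under a
field of values condition. For unwanted eigenvalues on a circle, we give a
closed-form example, prescribe a wide class of convergence curves up to
constants, and show that restarted SIRA can stall forever.

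\smallskip
{\bf Keywords.} SIRA method, JD method, Ritz vector, uniform separation,
GMRES, stagnation, normal matrix.

\smallskip
{\bf AMS subject classifications.} 65F15, 15A18, 65F10.
\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ and a target $\sigma\in\C$ be given, and suppose that
the eigenvalues of $A$ satisfy
\[
0<|\lambda-\sigma|<|\lambda_2-\sigma|\le\cdots\le|\lambda_n-\sigma|.
\]
We seek $\lambda$ and its unit eigenvector $x$. Put $B=(A-\sigma I)^{-1}$ and,
for a starting vector $v$,
\[
\V_m=\K_m(B,v)=\mathrm{span}\{v,Bv,\ldots,B^{m-1}v\}.
\]
The Shift-Invert Arnoldi (SIA) method uses the Ritz pairs of $B$ on $\V_m$. The
Shift-Invert Residual Arnoldi (SIRA) method \cite{LS} takes a Ritz pair
$(\nu,y)$ of $A$ and expands its subspace by the solution of
\begin{equation}\label{inner}
(A-\sigma I)u=Ay-\nu y .
\end{equation}
If (\ref{inner}) is solved exactly, SIRA generates the same $\V_m$ unless it
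breaks down, that is, unless $u\in\V_m$. Jia and Li \cite[Theorem 1]{JL} prove
that the exact Jacobi--Davidson (JD) method \cite{SV} with the fixed target
$\sigma$ gives the same subspaces and Ritz pairs, provided that $\nu\ne\sigma$
and its correction equation has a solution. Under this proviso, our results on
the exact SIRA are also results on the exact JD.

Jia and Li study how accurately (\ref{inner}) must be solved for the inexact
SIRA to mimic the exact one. They note that SIRA and SIA extract different
approximations from $\V_m$. This raises a question about their benchmark:
\emph{does the exact SIRA converge as fast as SIA?} To make it precise, define
\[
s_m=\sin\angle(\V_m,x),\qquad t_m=\tan\angle(\V_m,x),\qquad
e_m=\min_y\sin\angle(y,x),
\]
where $y$ runs over all Ritz vectors of $A$ with respect to $\V_m$. Clearly
$e_m\ge s_m$, and a lower bound on $e_m$ holds for every rule of selecting the
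Ritz pair. For normal $A$, SIA has a Ritz vector with error $O(s_m)$ at every
step; see (\ref{sia}). So the question concerns the ratio $e_m/s_m$.

It is known that Ritz vectors need not converge with the subspace \cite{Jia}.
Jia and Stewart \cite{JS} prove convergence under a uniform separation
condition on the projected matrices, which is a hypothesis on the computed
quantities rather than on $A$ and $\sigma$. Shao \cite{Shao} gives a recent
account, with examples of failure on specially chosen subspaces, and removes
the hypothesis by randomizing the extraction. The Ritz and harmonic Ritz values
of the Arnoldi process can be prescribed using matrices that are in general
non-normal \cite{DM,DDM}. Jia and Li \cite{JL2} observe that the restarted
inexact SIRA and JD often fail on interior problems, and propose harmonic and
refined variants. For linear systems, Galerkin iterates are poor precisely when
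GMRES nearly stagnates \cite{Brown}, and yet the best of them up to step $k$
has a residual within a factor $\sqrt{k+1}$ of the optimal one \cite{CM}. One
might therefore expect the bad steps of SIRA to be transient. We know of no
result that decides whether they are.

In this paper we decide the question for normal matrices, with no assumption on
the projected matrices. We first determine $e_m$ at every step, up to factors
depending only on the conditioning of $x$. We then prove that good steps recur
with uniformly bounded gaps, over all normal matrices with unwanted eigenvalues
in a compact set, if and only if that set does not separate $\sigma$ from
infinity. Thus a target inside the convex hull of the spectrum does not by
itself cause lasting failure, whereas a target surrounded by the spectrum can.
For instance, let $\sigma=0$, let $A$ be diagonal with the entry $1/2$ and the
$10^6$-th roots of unity, and start from the vector of ones, as in the
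experiments of \cite{JL}. In exact arithmetic, SIA has a Ritz vector with error
below $10^{-10}$ at step $50$, while every SIRA Ritz vector of the first $1000$
steps is at least $45^\circ$ away from $x$.

Section~\ref{sec:gmres} identifies the exact SIRA with a GMRES process.
Section~\ref{sec:error} derives the bounds on $e_m$, including an upper bound
for non-normal $A$. Section~\ref{sec:target} determines how often good steps
occur and proves the dichotomy. Section~\ref{sec:circle} treats eigenvalues on
a circle and the restarted algorithm, and Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the 2-norm, $\kappa(B)=\|B\|\|B^{-1}\|$, $P_\V$ for
the orthogonal projector onto $\V$, and $(\xi;w)$ for the column with first
entry $\xi$ and remaining part $w$. Arithmetic is exact throughout. Starting
vectors are assumed to be neither multiples of $x$ nor orthogonal to the left
eigenvector for $\lambda$.

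\section{Equivalence of the exact SIRA method and a GMRES process}
\label{sec:gmres}

After a shift and a unitary change of basis, we assume from now on that
$\sigma=0$ and $x=(1;0)$. With $\beta=1/\lambda$, write
\[
A=\begin{bmatrix}\lambda&a^H\\0&L^{-1}\end{bmatrix},\qquad
B=\begin{bmatrix}\beta&*\\0&L\end{bmatrix},\qquad
T=L^{-1}-\lambda I,\qquad v=(\xi;w).
\]
The left eigenvector is $(1;-h)$ with $h^H=a^HT^{-1}$. If $A$ is normal, then
$a=h=0$. Let $\ell$ be the degree of the minimal polynomial $q$ of $w$ with
respect to $L$. Since $q(\beta)\neq0$, the vector $q(B)v$ is a nonzero multiple
of $x$. Hence $\dim\V_m=m$ for $m\le\ell+1$, $s_m>0$ for $m\le\ell$, and
$s_m=e_m=0$ for $m>\ell$.

For a nonsingular $C$, the $k$th GMRES residual $g_k$ of $(C,g_0)$ is the
shortest vector $p(C)g_0$ with $\deg p\le k$ and $p(0)=1$. Write
$\K_k=\K_k(C,g_0)$ and $\K_0=\{0\}$. If $\dim\K_{k+1}=k+1$, then $g_k\ne0$
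spans the orthogonal complement of $C\K_k$ in $\K_{k+1}$. Since
$\K_k=\mathrm{span}\{g_{k-1}\}\oplus C\K_{k-1}$ and $g_{k-1}-g_k\in C\K_k$, we
have
\begin{equation}\label{givens}
P_{\K_k}\frac{g_k}{\|g_k\|}
=\frac{\|g_k\|}{\|g_{k-1}\|}\,\frac{g_{k-1}}{\|g_{k-1}\|}.
\end{equation}

The first part of the next theorem is the known description of the roots of
GMRES polynomials \cite{Freund}, applied to the pair $(B,Av)$.

\begin{Thm}\label{thm:gmres}
Let $1\le m\le\ell$, let $g_m=p_m(B)Av$ be the $m$th GMRES residual of
$(B,Av)$, and put $\gamma_m=(1-\|g_m\|^2/\|g_{m-1}\|^2)^{1/2}$.
\begin{enumerate}
\item[(i)] For $q\neq0$ of degree less than $m$, $(\nu,q(B)v)$ is a Ritz pair
of $A$ on $\V_m$ if and only if $(1-\nu\zeta)q(\zeta)$ is a constant multiple
of $p_m(\zeta)$.
\item[(ii)] For every such pair, the solution $u$ of {\rm(\ref{inner})}
satisfies
\[
\gamma_m/\kappa(B)\le\sin\angle(\V_m,u)\le\kappa(B)\gamma_m .
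\]
In particular, SIRA breaks down at step $m$ if and only if the target is a Ritz
value.
\end{enumerate}
\end{Thm}

\begin{proof}
The residual $(A-\nu I)q(B)v=(I-\nu B)q(B)Av$ lies in the $(m+1)$-dimensional
space $\K_{m+1}(B,Av)$, and $\V_m=B\K_m(B,Av)$. So it is orthogonal to $\V_m$
if and only if it is a multiple of $g_m$. This proves (i).

It follows that $u$ is a nonzero multiple of $Bg_m$. By (\ref{givens}),
$\sin\angle(A\V_m,g_m)=\gamma_m$, and applying $B$ to both arguments changes
the sine by a factor of at most $\kappa(B)$. Finally, $\gamma_m=0$ means
$\deg p_m<m$, which by (i) means that $0$ is a Ritz value.
\end{proof}

Breakdown is exceptional. Suppose that $A$ has at least $M$ distinct
eigenvalues, and let $K_m=[v,Bv,\ldots,B^{m-1}v]$ with $m\le M$. Then
$\det(K_m^HAK_m)$ is a polynomial in the real and imaginary parts of $v$. It is
nonzero when $v$ is a sum of $m$ eigenvectors with distinct eigenvalues.
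Therefore
\begin{equation}\label{generic}
\mbox{no breakdown occurs in steps $1,\ldots,M$ for an open dense set of $v$.}
\end{equation}
The numbers $e_m$ are defined whether or not a breakdown occurs.

\section{Relationships between the accuracy of Ritz vectors and that of
subspaces}\label{sec:error}

Our bounds involve the two constants
\[
\chi=\|A-\lambda I\|\,\|T^{-1}\|\ge1,\qquad
\tau=\min_{\alpha\in\C}\|I-\alpha(L-\beta I)\|\le1 .
\]
The first is a condition number of $x$. The second is less than one exactly
when $\beta$ lies outside the field of values of $L$. For normal $A$,
\begin{equation}\label{normal}
\chi=\frac{\max_{i\ge2}|\lambda_i-\lambda|}{\min_{i\ge2}|\lambda_i-\lambda|},
\qquad \tau\le\left|\frac{\lambda}{\lambda_2}\right|<1,\qquad
t_{m+1}\le\tau t_m .
\end{equation}
For the second relation take $\alpha=-\lambda$, and for the third apply
$I-\alpha(B-\beta I)$ with the optimal $\alpha$ to $P_{\V_m}x$.

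Put $r_0=Tw$ and $\Y_m=\K_m(L,r_0)$. For $0\le k<\ell$, let $r_k$ and $r_k'$ be
the $k$th GMRES residuals of $(L,r_0)$ and $(L-\beta I,r_0)$, respectively.
Define
\[
\omega_m=\frac{|r_{m-1}^Hr_{m-1}'|}{\|r_{m-1}\|\,\|r_{m-1}'\|},\qquad
\Z_m=\{q(L)w:\ \deg q<m,\ q(\beta)=0\},\qquad 1\le m\le\ell .
\]
Note that $\omega_1=1$. The following lemma shows that $\omega_m$ controls the
separation which is assumed in \cite{JS}.

\begin{Lem}\label{lem:sep}
The spaces $\Z_m$ and $T\Z_m$ are the orthogonal complements in $\Y_m$ of
$r_{m-1}$ and $r_{m-1}'$, respectively, and
\begin{equation}\label{sep}
\|P_{\Z_m}Tz\|\ge\omega_m\|Tz\|\qquad(z\in\Z_m).
\end{equation}
\end{Lem}

\begin{proof}
We have $\Z_m=(L-\beta I)\K_{m-1}(L,w)$ and $LT=-\lambda(L-\beta I)$. Hence
$\Z_m=L\Y_{m-1}$ and $T\Z_m=(L-\beta I)\Y_{m-1}$, which gives the first
assertion. Since $Tz\perp r'_{m-1}$, the component of $Tz$ along $r_{m-1}$ has
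norm at most $(1-\omega_m^2)^{1/2}\|Tz\|$. The remaining component is
$P_{\Z_m}Tz$.
\end{proof}

We also need a standard perturbation argument, due to Stewart \cite{Stewart}.

\begin{Lem}\label{lem:pert}
Let $Cx=0$ and $\|C\|\le K$. Let $\V$ have dimension at least two and
$s=\sin\angle(\V,x)<1$, and let $E$ be an orthonormal basis of
$\V\cap x^\perp$. Assume that $\sigma_{\min}(E^HCE)\ge\delta+Ks$ with
$\delta>0$. If $4K^2s\le\delta^2$, or if $C^Hx=0$ and $2Ks\le\delta$, then $C$
has a Ritz vector $y\in\V$ with $\sin\angle(y,x)\le(1+2K/\delta)s$.
\end{Lem}

\begin{proof}
Let $y_0=P_\V x/\|P_\V x\|$. Then $[y_0,E]$ is an orthonormal basis of $\V$.
Write
\[
[y_0,E]^HC[y_0,E]=\begin{bmatrix}\mu&b_1^H\\b_2&G\end{bmatrix}.
\]
We have $|\mu|,\|b_2\|\le Ks$ and $\|b_1\|\le K$, and $\|b_1\|\le Ks$ if
$C^Hx=0$. In both cases $\sigma_{\min}(G-\mu I)\ge\delta$ and
$4\|b_1\|\|b_2\|\le\delta^2$. So the map
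$z\mapsto(G-\mu I)^{-1}((b_1^Hz)z-b_2)$ sends the ball
$\|z\|\le2\|b_2\|/\delta$ into itself and has a fixed point $z$ by Brouwer's
theorem. Then $y=y_0+Ez$ is a Ritz vector with $\|y\|\ge1$, and
$\sin\angle(y,x)\le s+\|z\|$.
\end{proof}

For normal $A$, take $C=B-\beta I$, $K=|\beta|+\|L\|$ and
$\delta=\frac34(|\beta|-\|L\|)$. The lemma gives the familiar fact that, at
every step, SIA has a Ritz vector $y$ with
\begin{equation}\label{sia}
\sin\angle(y,x)\le
4\,\frac{|\lambda_2|+|\lambda|}{|\lambda_2|-|\lambda|}\,s_m ;
\end{equation}
the bound is trivial if $m=1$ or if its right-hand side exceeds one. For SIRA
the result is different. We interpret a quotient by $\omega_m=0$ as $+\infty$.

\begin{Thm}\label{thm:error}
Let $1\le m\le\ell$. For arbitrary $A$,
\begin{equation}\label{general}
e_m\le16\chi^2\,\frac{s_m}{\omega_m^2}.
\end{equation}
If $a=0$, in particular if $A$ is normal, then
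\begin{equation}\label{law}
\frac1{3\chi}\min\left\{1,\frac{t_m}{\omega_m}\right\}\le e_m\le
4\chi\min\left\{1,\frac{s_m}{\omega_m}\right\}.
\end{equation}
\end{Thm}

\begin{proof}
Scale $A$ so that $\|T^{-1}\|=1$ and $\|A-\lambda I\|=\chi$; none of the
quantities in the theorem changes. We drop the subscript $m$. When $s<1$, let
$y_*=(1;z_*)$ be the multiple of $P_\V x$ with first entry one. Then
$\|z_*\|=t$ and $y_*\perp\V\cap x^\perp$.

We begin with the upper bounds, which are trivial for $m=1$ or $\omega=0$. Let
$E$ be an orthonormal basis of $\V\cap x^\perp$ and $G=E^H(A-\lambda I)E$.

If $a=0$, then $\V\cap x^\perp=\{(0;z):z\in\Z\}$, so
$\sigma_{\min}(G)\ge\omega$ by (\ref{sep}). We may assume
$s\le\omega/(4\chi)$, since $e\le1$. Lemma~\ref{lem:pert} with $C=A-\lambda I$,
$K=\chi$ and $\delta=3\omega/4$ gives $e\le4\chi s/\omega$.

For arbitrary $A$ we may likewise assume $s\le\omega^2/(16\chi^2)$. If
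$z=q(L)w\in\Z$, then $q(B)v$ is orthogonal to the left eigenvector and so
equals $(h^Hz;z)$. Subtracting $(h^Hz)y_*$ gives
\[
(0;\hat z)\in\V\cap x^\perp,\qquad \hat z=z-(h^Hz)z_* .
\]
Since $\hat z\perp z_*$ and $\|h\|\le\chi$, we have $\|\hat z\|\le\|z\|$ and
$\|z-\hat z\|\le\chi t\|z\|$. As $\chi t<1$, the map $z\mapsto(0;\hat z)$ is
injective, and by dimension it maps $\Z$ onto $\V\cap x^\perp$. By (\ref{sep}),
for each $z\in\Z$ there is a unit $z_1\in\Z$ with $|z_1^HTz|\ge\omega\|z\|$.
Then $\|\hat z_1\|\le1$ and
\[
|\hat z_1^HT\hat z|\ge(\omega-2\chi^2t)\|z\|\ge(\omega-3\chi^2s)\|\hat z\|.
\]
Hence $\sigma_{\min}(G)\ge\omega-3\chi^2s\ge3\omega/4+\chi s$. Also
$4\chi^2s\le\omega^2/4$. Lemma~\ref{lem:pert} with $\delta=3\omega/4$ again
gives $e\le4\chi s/\omega$, which implies (\ref{general}).

For the lower bound let $a=0$. Then $\xi\neq0$, so $0<t<\infty$. Let $(\nu,y)$
be any Ritz pair. We may assume $y=(1;z)$, since otherwise $y\perp x$. Put
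$\rho=\|z\|=\tan\angle(y,x)$. We have $z-z_*\in\Z$ and $z_*\perp\Z$, so
$\mathrm{dist}(z,\Z)=t$ and $z_*^Hz=t^2$. Testing
$(A-\nu I)y=(\lambda-\nu;\,Tz-(\nu-\lambda)z)$ against $y_*$ and against
$\V\cap x^\perp$ yields
\[
(\nu-\lambda)(1+t^2)=z_*^HTz,\qquad P_\Z Tz=(\nu-\lambda)P_\Z z .
\]
Therefore $\|P_\Z Tz\|\le t\rho\|Tz\|$. By Lemma~\ref{lem:sep}, $Tz\in\Y$ is
the sum of $P_\Z Tz$ and a multiple of $r_{m-1}$ of norm at most $\|Tz\|$.
Consequently
\[
t\le\mathrm{dist}(Tz,T\Z)=\frac{|(r_{m-1}')^HTz|}{\|r_{m-1}'\|}
\le(\omega+t\rho)\|Tz\|\le\chi\omega\rho+\chi t\rho^2 .
\]
One of the last two terms is at least $t/2$, so
$\rho\ge\rho_0:=\min\{1,t/\omega\}/(2\chi)$. As $\rho_0\le1/2$, we obtain
$\sin\angle(y,x)\ge2\rho_0/\sqrt5\ge2\rho_0/3$.
\end{proof}

Since $s_m\le t_m$, the two sides of (\ref{law}) agree within the factor
$12\chi^2$. So, for normal $A$, extracting from $A$ rather than from $B$ costs
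essentially the factor $1/\omega_m$.

\section{Frequency of good steps and location of the target}
\label{sec:target}

We now show that the size of $\omega_m$ is governed by the progress of GMRES
for $L$.

\begin{Lem}\label{lem:sum}
If $\tau<1$ and $1\le m\le M\le\ell$, then
\begin{align}
\sum_{j=m}^M\omega_j^2&\ge\frac{1-\tau}{1+\tau}
\left(1-\frac{\|r_{M-1}\|^2}{\|r_{m-1}\|^2}\right),\label{sumlow}\\
\sum_{j=1}^M\omega_j^2&\le\frac1{(1-\tau)^2}
\left(1+2\ln\frac{\|r_0\|}{\|r_{M-1}\|}\right).\label{sumup}
\end{align}
\end{Lem}

\begin{proof}
Put $c_k=(1-\|r_k\|^2/\|r_{k-1}\|^2)^{1/2}$ and
$\tau_k=\|r_k'\|/\|r_{k-1}'\|\le\tau$. Split the normalized $r_k$ and $r_k'$
into their parts in $\Y_k$ and in its one-dimensional orthogonal complement in
$\Y_{k+1}$. By (\ref{givens}), their inner product is a sum of two terms with
moduli $(1-c_k^2)^{1/2}\tau_k\omega_k$ and $c_k(1-\tau_k^2)^{1/2}$. Hence
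\[
(1-\tau^2)^{1/2}c_k\le\omega_{k+1}+\tau\omega_k,\qquad
\omega_{k+1}\le c_k+\tau\omega_k .
\]
The triangle inequality for the 2-norm, with $\omega_1=1$, gives
\[
(1-\tau^2)\sum_{k=m}^{M-1}c_k^2\le(1+\tau)^2\sum_{j=m}^M\omega_j^2,\qquad
(1-\tau)^2\sum_{j=1}^M\omega_j^2\le1+\sum_{k=1}^{M-1}c_k^2 .
\]
It remains to use $1-\prod(1-c_k^2)\le\sum c_k^2\le-\ln\prod(1-c_k^2)$, where
the products telescope.
\end{proof}

For normal $A$, (\ref{law}) gives $s_m/e_m\le3\chi\max\{s_m,\omega_m\}$. With
(\ref{sumup}), this shows that for $M\le\ell$
\begin{equation}\label{budget}
\sum_{m=1}^M\Big(\frac{s_m}{e_m}\Big)^2\le9\chi^2\left(
\frac{1+2\ln(\|r_0\|/\|r_{M-1}\|)}{(1-\tau)^2}+\sum_{m=1}^Ms_m^2\right).
\end{equation}
The natural time scale is therefore
\[
d=\min\{\deg p:\ p(0)=1,\ \|p(L)\|\le1/2\}\le n-1 ,
\]
which depends only on $A$ and the target.

\begin{Thm}\label{thm:window}
\begin{enumerate}
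\item[(i)] Let $\tau<1$. For every starting vector, any $d+1$ consecutive steps
contain a step $j$ with
\[
e_j\le43\chi^2\,\frac{d+1}{1-\tau}\,s_j,\qquad\mbox{and, if $A$ is normal,}
\qquad e_j\le7\chi\sqrt{\frac{d+1}{1-\tau}}\;s_j .
\]
\item[(ii)] For every normal $A$ there is a nonempty open set of starting
vectors for which $\ell\ge d$, no breakdown occurs in steps $1,\ldots,d$, and
\[
\sum_{m=1}^d\Big(\frac{s_m}{e_m}\Big)^2\le\frac{31\chi^2}{(1-\tau)^2}.
\]
In particular, $e_m\ge\frac{1-\tau}{8\chi}\sqrt d\,s_m$ for at least half of
these steps.
\end{enumerate}
\end{Thm}

\begin{proof}
Let the steps in (i) be $m,\ldots,m+d$. If $m+d>\ell$, then $e_{m+d}=0$.
Otherwise $\|r_{m+d-1}\|\le\|r_{m-1}\|/2$ by the definition of $d$, and
(\ref{sumlow}) gives a step $j$ with $\omega_j^2\ge3(1-\tau)/(8(d+1))$. Now
apply Theorem~\ref{thm:error}.

For (ii) we use the theorem of Greenbaum and Gurvits \cite{GG} and Joubert
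\cite{Joubert}: for a normal matrix $L$ and every $k$,
\[
\max_{\|r\|=1}\min_p\|p(L)r\|=\min_p\|p(L)\|,
\]
where $\deg p\le k$ and $p(0)=1$. With $k=d-1$, it provides an $r_0$ with
$\|r_{d-1}\|>\|r_0\|/2$. Take $v=(\xi;T^{-1}r_0)$ with $\xi$ so large that
$t_1<1$. Then $\ell\ge d$, and these properties persist in a neighborhood of
$v$. By (\ref{generic}), this neighborhood has a nonempty open subset without
breakdown. By (\ref{normal}), $\sum s_m^2\le(1-\tau)^{-2}$, so the asserted
bound follows from (\ref{budget}) and $9(2+2\ln2)<31$. The last statement is
Markov's inequality.
\end{proof}

Part (ii) limits the number of steps with $e_m\le Ks_m$ among the first $d$ to
$31K^2\chi^2/(1-\tau)^2$, however large $d$ is. Whether $d$ stays bounded on a
class of matrices is a topological question, familiar from Krylov methods for
linear systems \cite{Nev}. It leads to our main result, which we state for a
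general target.

\begin{Thm}\label{thm:main}
Let $\Sigma\subset\C$ be compact and nonempty, with
$0<|\lambda-\sigma|<\mathrm{dist}(\sigma,\Sigma)$, and put
$\theta=|\lambda-\sigma|/\mathrm{dist}(\sigma,\Sigma)$. Consider the normal
matrices, of any order, that have the simple eigenvalue $\lambda$ and all other
eigenvalues in $\Sigma$. For all of them $s_m\le t_1\theta^{m-1}$.
\begin{enumerate}
\item[(i)] Suppose that $\sigma$ lies in the unbounded component of
$\C\setminus\Sigma$. Then there are $D$ and $K$, depending only on $\Sigma$,
$\lambda$ and $\sigma$, such that for every such matrix and every starting
vector, any $D+1$ consecutive steps contain a step $j$ with $e_j\le Ks_j$.
\item[(ii)] Suppose that $\sigma$ lies in a bounded component. Then for every
$M\ge1$ and $\phi\in(0,\pi/2)$ there are such a matrix, of order at most
$2M+2$, and a vector $v$ with $\angle(v,x)=\phi$ for which
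\[
e_1=e_2=\cdots=e_M=\sin\phi .
\]
For each $\delta>0$, every neighborhood of $v$ contains a nonempty open set of
starting vectors for which, at all steps $m\le M$, SIRA does not break down and
$e_m>\sin\phi-\delta$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $\sigma=0$ and $\Sigma'=\{1/\zeta:\zeta\in\Sigma\}$. By (\ref{normal}),
$\tau\le\theta$, the bound on $s_m$ holds, and $\chi$ is bounded in terms of
$\Sigma$ and $\lambda$. Inversion is a homeomorphism of the Riemann sphere that
exchanges $0$ and $\infty$. So $\Sigma$ separates these two points if and only
if $\Sigma'$ does.

In case (i), Runge's theorem shows that $1/\zeta$ is a uniform limit of
polynomials $q$ on $\Sigma'$. Hence some $p(\zeta)=1-\zeta q(\zeta)$ satisfies
$|p|\le1/2$ on $\Sigma'$. Then $d\le D:=\deg p$ for every matrix of the class,
and Theorem~\ref{thm:window}(i) applies.

In case (ii), define
\[
F(\zeta)=\frac{(\zeta,\zeta^2,\ldots,\zeta^M)}{1-\lambda\zeta}\in\C^M .
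\]
It is holomorphic in the disc $|\zeta|<|\beta|$, which contains $\Sigma'$ and
the bounded components of its complement. We claim that $0$ lies in the convex
hull of $F(\Sigma')$. Otherwise some linear combination of the entries of $F$
has positive real part on $\Sigma'$. By the minimum principle it has positive
real part at $0$, contradicting $F(0)=0$. By Carath\'eodory's theorem there are
distinct $\zeta_1,\ldots,\zeta_N\in\Sigma'$, with $N\le2M+1$, and weights
$\mu_i>0$ such that
\begin{equation}\label{quad}
\sum_{i=1}^N\frac{\mu_i\zeta_i}{1-\lambda\zeta_i}\,\zeta_i^{\,j}=0,
\qquad j=0,\ldots,M-1 .
\end{equation}
Since Vandermonde matrices are nonsingular, $N>M$.

Take $A=\mathrm{diag}(\lambda,1/\zeta_1,\ldots,1/\zeta_N)$,
$r_0=(\sqrt{\mu_i})_{i=1}^N$ and $v=(\xi;T^{-1}r_0)$, with $\xi>0$ chosen so
that $\angle(v,x)=\phi$. Then $\ell=N$ and $(A-\lambda I)v=(0;r_0)$. The
left-hand side of (\ref{quad}) is $r_0^HL^jT^{-1}r_0=(0;r_0)^HB^jv$. So
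$(\lambda,v)$ is a Ritz pair at every step $m\le M$, and
Theorem~\ref{thm:gmres}(i) gives $p_m(\zeta)=1-\lambda\zeta$. By the same
theorem, every other Ritz vector is a multiple of $(I-\lambda B)v$, which is
orthogonal to $x$. Hence $e_m=\sin\phi$.

For this particular $v$ and $M\ge2$, SIRA breaks down at step two. But $\V_m$
depends continuously on the starting vector near $v$, and a limit of unit Ritz
vectors is a Ritz vector. So $e_m$ is lower semicontinuous at $v$, and
(\ref{generic}) gives the last assertion.
\end{proof}

Case (i) covers every real $\Sigma$, and thus Hermitian matrices with an
interior target. It also covers a circle around $\sigma$ with an open arc
removed. The full circle belongs to case (ii).

The good Ritz vectors in case (i) can be recognized without knowing $x$. For
normal $A$, $\sigma=0$ and a Ritz pair with $\|y\|=1$, we have
$\|Ay\|^2=|\nu|^2+\|Ay-\nu y\|^2$ and
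\[
(|\lambda_2|^2-|\lambda|^2)\sin^2\angle(y,x)\le\|Ay\|^2-|\lambda|^2
\le(|\lambda_n|^2-|\lambda|^2)\sin^2\angle(y,x).
\]
So, among the Ritz pairs of one or several steps, the one minimizing
$|\nu-\sigma|^2+\|Ay-\nu y\|^2$ has the smallest error up to a factor depending
only on $\Sigma$, $\lambda$ and $\sigma$.

\section{Eigenvalues on a circle and the restarted algorithm}
\label{sec:circle}

In this section $\sigma=0$ and the unwanted eigenvalues lie on the unit circle.
We first show that the vector of ones can already be a bad starting vector.

\begin{Thm}\label{thm:example}
Let $0<\lambda<1$, let $A$ be diagonal with the entries $\lambda$ and the $N$th
roots of unity, and let $v=(1,\ldots,1)^H$. For $1\le m<N$, SIRA does not break
down, and every Ritz pair $(\nu,y)$ of $A$ on $\V_m$ satisfies
\[
|\nu|<\lambda,\qquad \tan\angle(y,x)\ge\frac{\sqrt N}{m},\qquad
\sin\angle(\V_m,u)\le\lambda^{m-2},
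\]
where $u$ solves {\rm(\ref{inner})}. In contrast,
$t_m\le\sqrt N\lambda^{m-1}$.
\end{Thm}

\begin{proof}
For $p(\zeta)=\sum_{j=0}^m\pi_j\zeta^j$ with $m<N$,
\[
\|p(B)Av\|^2=\lambda^2|p(\beta)|^2+N\sum_{j=0}^m|\pi_j|^2 .
\]
Minimizing with $\pi_0=1$ gives $N\pi_j=-\lambda^2p(\beta)\beta^j$ for $j\ge1$,
that is,
\[
p_m(\zeta)=1-b_m\sum_{j=1}^m(\beta\zeta)^j,\qquad
b_m=\Big(N\beta^2+\sum_{j=1}^m\beta^{2j}\Big)^{-1},\qquad
p_m(\beta)=N\beta^2b_m>0 .
\]
Since $\deg p_m=m$, there is no breakdown, and the Ritz values are the
reciprocals of the roots of $p_m$. The polynomial decreases on the positive
axis, so it has a root $R>\beta$. Any root $\zeta$ satisfies
$1\le b_m\sum_j(\beta|\zeta|)^j$ and hence $|\zeta|\ge R$. Thus
$|\nu|\le1/R<\lambda$.

The Ritz vector is $y=q(B)v$ with $q(\zeta)=p_m(\zeta)/(1-\nu\zeta)$. Its first
entry satisfies
\[
|q(\beta)|\le\frac{p_m(\beta)-p_m(R)}{1-\beta/R}
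=b_m\sum_{j=1}^m(\beta R)^j\,\frac{1-(\beta/R)^j}{1-\beta/R}
\le m\,b_m\sum_{j=1}^m(\beta R)^j=m .
\]
The rest of $y$ has norm at least $\sqrt N|q(0)|=\sqrt N$, which proves the
bound on the angle.

Next, $\|g_m\|^2=(Av)^Hg_m=\lambda^2p_m(\beta)+N=N(1+b_m)$, also for $m=0$. So
$\gamma_m^2\le b_{m-1}\le\lambda^{2m-2}$, and Theorem~\ref{thm:gmres}(ii) with
$\kappa(B)=1/\lambda$ bounds $\sin\angle(\V_m,u)$. The bound on $t_m$ follows
from (\ref{normal}).
\end{proof}

With $\lambda=1/2$ and $N=10^6$, this theorem and (\ref{sia}) give the figures
quoted in the introduction.

The theorem also bears on inner iterations. Suppose that, starting from $\V_m$,
we solve (\ref{inner}) with relative error $\varepsilon$ in the direction $f$.
The relative error of the orthogonalized expansion vector is then
$\tilde\varepsilon=\varepsilon\sin\angle(\V_m,f)/\sin\angle(\V_m,u)$; see the
proof of \cite[Theorem 2]{JL}. Here this gives
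\[
\tilde\varepsilon\ge\lambda^{2-m}\,\varepsilon\sin\angle(\V_m,f).
\]
Jia and Li bound $\varepsilon$ from above by a multiple of $\tilde\varepsilon$
and take equality in that bound to design their stopping criterion. The example
shows that the reverse inequality can fail by a factor exponential in $m$.

A weaker loss occurs for a large set of starting vectors. For the same $A$, let
the entries of $v$ have moduli in $[1,\Gamma]$. Then
$\|r_0\|\le(1+\lambda)\Gamma\sqrt N$, $\|r_{N-1}\|\ge(1-\lambda)\sqrt N$ and
$s_m\le\min\{1,\Gamma\sqrt N\lambda^{m-1}\}$. By (\ref{budget}),
\[
\sum_{m=1}^N(s_m/e_m)^2\le K_\lambda\ln(2\Gamma N),
\]
with $K_\lambda$ depending only on $\lambda$. So, for every such $v$, at least
half of these steps lose a factor of at least
$(N/(2K_\lambda\ln(2\Gamma N)))^{1/2}$.

Greenbaum and Strako\v s \cite{GS} showed that unitary matrices can reproduce
any GMRES convergence curve. In the same spirit, we now prescribe the errors of
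the SIRA Ritz vectors while the subspaces converge geometrically.

\begin{Thm}\label{thm:curve}
Let $0<|\lambda|<1$, and let $\eta_1,\ldots,\eta_N>0$ satisfy
\begin{equation}\label{admissible}
\sum_{m=1}^{N-1}|\lambda|^m
\left|\frac{\eta_1}{\eta_{m+1}}-\frac{\eta_1}{\eta_m}\right|\le\frac14 .
\end{equation}
There are a normal matrix of order $N+1$, with the eigenvalue $\lambda$ and all
other eigenvalues on the unit circle, and a nonempty open set of starting
vectors such that, for $1\le m\le N$, SIRA does not break down and
\[
\frac{1-|\lambda|}{14}\le\frac{e_m}{\min\{1,\eta_m\}}\le
\frac8{(1-|\lambda|)^2},\qquad
t_m\le\frac{2\eta_1|\lambda|^{m-1}}{1-|\lambda|}.
\]
\end{Thm}

\begin{proof}
We use the following facts \cite[Chapters 1--2]{Simon}. For any
$\alpha_0,\ldots,\alpha_{N-2}$ in the open unit disc there is a probability
measure on $N$ points of the unit circle whose monic orthogonal polynomials
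$\Phi_k$ and their reversals $\Phi_k^*$ satisfy $\Phi_0=\Phi_0^*=1$ and
\[
\Phi_{k+1}=\zeta\Phi_k-\bar\alpha_k\Phi_k^*,\qquad
\Phi_{k+1}^*=\Phi_k^*-\alpha_k\zeta\Phi_k .
\]
Moreover, $|\Phi_k^*(\zeta)|\le|\Phi_k(\zeta)|$ for $|\zeta|\ge1$. Among
polynomials of degree at most $k$ with value one at zero, $\Phi_k^*$ has the
least squared norm, namely $\prod_{j<k}(1-|\alpha_j|^2)$.

Choose successively
\[
\alpha_k=\frac{\eta_1/\eta_{k+1}-\eta_1/\eta_{k+2}}{\beta\,\Phi_k(\beta)},
\qquad\mbox{so that}\qquad \Phi_k^*(\beta)=\frac{\eta_1}{\eta_{k+1}} .
\]
If $\sum_{j<k}|\alpha_j|\le1/2$, then
$|\Phi_k(\beta)|\ge|\beta|^k\prod_{j<k}(1-|\alpha_j|)\ge|\beta|^k/2$. So
$|\alpha_k|$ is at most twice the term $m=k+1$ of (\ref{admissible}). By
induction all the $\alpha_k$ are defined and $\sum|\alpha_k|\le1/2$.

Let $L$ be the diagonal matrix of the points of the measure, and let $r_0$ be
$\eta_1$ times the vector of square roots of its weights. Take
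$A=\mathrm{diag}(\lambda,L^{-1})$ and $v=(1;T^{-1}r_0)$. Then $\ell=N$,
$r_k=\Phi_k^*(L)r_0$ and $\frac{\sqrt3}2\eta_1\le\|r_k\|\le\eta_1$.

Over polynomials $q$ with $\deg q<m$ and $q(\beta)=1$, the minimum of
$\|q(L)w\|$ is $t_m$ and that of $\|Tq(L)w\|$ is $\|r'_{m-1}\|$. The singular
values of $T$ lie in $[1-|\lambda|,1+|\lambda|]$, hence so does
$\|r'_{m-1}\|/t_m$. Furthermore, $r_{m-1}-\Phi_{m-1}^*(\beta)r_{m-1}'$ belongs
to $T\Z_m$ and is orthogonal to $r_{m-1}'$, so
\[
\omega_m=|\Phi_{m-1}^*(\beta)|\,\frac{\|r_{m-1}'\|}{\|r_{m-1}\|}.
\]
Combining these relations gives
\[
\frac{\sqrt3\,\eta_m}{2(1+|\lambda|)}\le\frac{t_m}{\omega_m}\le
\frac{\eta_m}{1-|\lambda|}.
\]
Since $\chi\le(1+|\lambda|)/(1-|\lambda|)$, (\ref{law}) and (\ref{normal})
yield the asserted bounds with strictly better constants. The quotients
$t_m/\omega_m$ are continuous near $v$, so the bounds hold in a neighborhood of
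$v$, and (\ref{generic}) completes the proof.
\end{proof}

Any infinite sequence with $\sum|\lambda|^m/\eta_m<\infty$ satisfies
(\ref{admissible}) for all $N$ once sufficiently many initial terms are
replaced by one. Up to termination, the errors can therefore decrease with any
factor between $|\lambda|$ and one, decrease algebraically, or oscillate.

Finally, consider the restarted SIRA of \cite[Sections 5--6]{JL}. At each of
the steps $1,\ldots,M$ of a cycle, its candidate is the Ritz pair with $\nu$
nearest to $\sigma$. It restarts from the candidate with the smallest residual
norm.

\begin{Cor}\label{cor:restart}
Let $M\ge2$, $0<|\lambda|\le1/4$ and $0<\eta\le10^{-4}$. There are a normal
matrix of order $M+1$, with the eigenvalue $\lambda$ and all others on the unit
circle, and a nonempty open set of vectors $v$ with
$0<\tan\angle(v,x)\le3\eta$, such that the restarted SIRA with cycle length $M$
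returns $v$ after every cycle. For each such $v$, the same holds with inexact
inner solves of sufficiently small relative error.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:curve} with $N=M$, $\eta_1=\eta$ and $\eta_m=200\eta$
for $m\ge2$. Then $t_1\le8\eta/3$, and $10\eta<e_m<0.3$ for $2\le m\le M$.
Since $\|A-\lambda I\|\le5/4$, the residual norm at step one is less than
$4\eta$. At each later step some Ritz value is within $\frac54e_m^2$ of
$\lambda$, so the candidate has $|\nu|<1/2$. Every Ritz pair of that step with
$|\nu|\le1/2$ has residual norm at least $\frac12\sin\angle(y,x)>5\eta$. Hence
the candidate of step one, which is $v$, is selected.

There is no breakdown, so by Theorem~\ref{thm:gmres} and induction on $m$ the
inexact subspaces tend to $\V_m$ as the inner errors tend to zero. Their Ritz
values converge, and their Ritz pairs accumulate only at exact ones. The strict
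inequalities above therefore persist.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For normal matrices, we have determined the error of the best Ritz vector of
the exact SIRA, and of the equivalent JD, up to the conditioning of the
eigenvector. If the set containing the unwanted eigenvalues does not surround
the target, the methods match the accuracy of the subspace, up to a constant,
at regular intervals. If it does, they can stagnate for arbitrarily many steps
on problems that SIA solves quickly. An inexact method that mimics the exact
SIRA is thus not necessarily a fast one, which gives a theoretical reason for
the harmonic and refined variants of \cite{JL2}.

Some questions remain. The open sets in Theorems~\ref{thm:main} and
\ref{thm:curve} may be very small, and we have not shown that the long
stagnation of the non-restarted method survives rounding or inner errors of a
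fixed size. Our constants depend on $\chi$, which is large for stiff problems.
For general non-normal matrices we have proved only upper bounds, and a
two-sided counterpart of (\ref{law}) is left for future work.

\end{document}
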